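\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Curriculum That No Mixture of Its Stages Can Replace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia and Mossel modelled \textit{curriculum learning (CL)} as a sequence of biased product distributions, and showed that it makes parities easy for stochastic gradient descent (SGD). For parities, however, a fixed mixture of the stages also works. We exhibit a class of `Hamming mixtures' for which the order is essential. A target-independent curriculum lets SGD on a two-layer product network learn this class from $d^3$ samples. On \emph{every} fixed mixture of the same distributions, the same algorithm has cost $\exp(\tilde\Omega(\sqrt d))$, whatever the width and batch size, and without added gradient noise. The gap can also be obtained by sorting an i.i.d.\ dataset by Hamming weight. We prove an analogous separation for first-layer training of ReLU networks on Gaussian inputs. For arbitrary networks with noisy gradients, we give a class on which the best $r$-step curriculum costs $\exp(\Theta(d/r^2))$ up to polynomial factors, while a continuous curriculum has polynomial cost. Finally, we disprove the conjecture that continuous curricula learn all bounded Hamming mixtures.
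\end{abstract}

\section{Introduction}
A curriculum decides which examples a learner sees, and when it sees them. When~\cite{BLCW09} brought curricula to machine learning, the emphasis was on the second decision. A curriculum was described as a continuation method, in which the solution of each stage is a good starting point for the next.

The strongest theoretical evidence for curricula concerns the first decision. Cornacchia and Mossel~\cite{CM23} considered the parities $\chi_S(x)=\prod_{i\in S}x_i$, $x\in\{\pm1\}^d$, which are hard for noisy gradient methods under the uniform distribution. They proved that a two-layer network learns them in polynomial time if it is first trained on a biased product distribution\footnote{Under $\Rad(p)^{\otimes d}$ the coordinates are independent and equal $+1$ with probability $p$.} $\Rad(p)^{\otimes d}$. Later,~\cite{MAC26} learned parities from a single distribution that mixes biased and unbiased inputs, and argued that what matters is the overall training distribution, rather than the order. A separation between ordered and unordered training on the same data was proved in~\cite{ACL23}. It is polynomial, and it relies on the biased inputs being rare, which reweighting would cure.

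We therefore ask the following. Is there a curriculum, chosen without knowledge of the target, with which SGD learns in polynomial time, although the same SGD fails on every mixture of the stages of that curriculum?

We show that there is. The targets belong to the family of \textit{Hamming mixtures}, which~\cite{CM23} introduced in order to show the limits of curricula. These are functions $\chi_{S}(x)$ in which $S$ depends on the Hamming weight of $x$. In a \textit{Hamming ladder}, the set grows through $\emptyset=S_0\subset S_1\subset\dots\subset S_M$, a bounded number of coordinates at a time, as the input becomes more balanced. Since
\[
\E_{x\sim\Rad(p)^{\otimes d}}[\chi_{S}(x)\chi_{S'}(x)]=(2p-1)^{|S\triangle S'|},
\]
a unit that computes $\chi_{S_j}$ receives a signal of constant size from rung $j+1$, and exponentially smaller signals from the later rungs. As $p$ decreases to $1/2$, the unit climbs the ladder.

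Suppose instead that rung $j$ has a fixed weight $\nu_j$ throughout training. The examples that brought the unit to $S_j$ now hold it there. It moves on only if the later rungs outweigh rung $j$ by a constant factor per rung. For this to happen at every rung, the weights must grow geometrically. But then the first rungs have exponentially small weight, and the unit never starts. A curriculum escapes this dilemma because it withdraws each stage once the stage has served its purpose.

The main technical point is that sampling noise does not rescue the mixture. A trap may be very shallow compared to the noise, since we allow all weights $\nu_j$. We show that noise strong enough to carry a relevant weight over the barrier also spreads out the irrelevant weights. This suppresses the output of the unit, and with it the noise.

A lower bound against all mixtures has to restrict the learner, because a general learner can filter a mixture and so build its own curriculum (Remark~\ref{rem:necessary}). Ours concern two-layer networks with fixed output weights and a loss that is linear in the output. Between one curriculum and another no such restriction is needed. There, Hamming ladders give a tight comparison of discrete and continuous curricula, a question left open in~\cite{CM23}.

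\paragraph{Contributions.}
\begin{enumerate}
\item We prove a separation of $\poly(d)$ against $\exp(\tilde\Omega(\sqrt d))$ between a target-independent curriculum and every mixture of its stages, for the same network and the same SGD. It also separates a sorted from a shuffled pass over one dataset. More generally, training with $R$ successive mixtures costs $\exp(\Theta(M/R))$, up to polynomial factors.
\item We prove a separation of the same kind for the first layer of a randomly initialized ReLU network, with a curriculum on the variance of Gaussian inputs.
\item For arbitrary networks with noisy gradients, we show that $\Theta(\sqrt{d/\log d})$ curriculum steps can be necessary and sufficient for polynomial cost, and that reversing the curriculum can raise the cost to $\exp(\Omega(d))$.
\item We give a Hamming mixture with three pieces that no curriculum over the distributions $\Rad(p)^{\otimes d}$ makes learnable with noisy gradients.
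\end{enumerate}

\subsection{Related Work}
\textbf{Curricula and mixtures.} The closest result is that of~\cite{ACL23}. When a fraction $\tilde O(d^{-3-\delta})$ of the inputs is biased, presenting these first learns sparse parities in $\tilde O(d)$ steps, while noisy SGD on unordered data needs $\tilde\Omega(d^{1+\delta})$ steps. That lower bound covers all fully connected networks of size $\tilde O(d)$. Ours covers fewer architectures, but it is stretched exponential, holds for every reweighting, and needs no added noise. The view that a single distribution can replace a curriculum is put forward in~\cite{MAC26} and discussed as a conjecture in~\cite{TJM26}. For the compositional tasks of~\cite{WNB25}, both a curriculum and a mixture succeed. The teacher-student analysis of~\cite{SMS22} finds mainly a gain in speed, and~\cite{WDN21,SA26} study the role of order experimentally. Sorting by Hamming weight was proposed in~\cite{ABLR23}. An adversary who knows the model or chooses the labelled examples can steer SGD~\cite{CRW19,SSK21}. Our curricula see neither the labels nor the weights.

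\textbf{Continuation.} Guarantees for graduated optimization appear in~\cite{HLS16}. That a moving goal can pull a local search out of its traps was observed in simulated evolution by~\cite{KNA07}. Our contribution is a lower bound against all fixed combinations of the goals.

\textbf{Models and techniques.} Our product unit, with its clipped weights, is the multiplication unit of~\cite{MJ20}. Parity modules and product units have been used to learn a single parity from biased inputs~\cite{MKAS21,Lar26}. Online SGD on the sphere follows~\cite{BGJ21}, and periodic targets are a standard hard case~\cite{Sha18}. Lower bounds for SGD that exploit its own sampling noise are developed in~\cite{BS26}. Our potentials are in the style of~\cite{Haj82}. The lower bounds for arbitrary networks use the random-label comparison and the cross-predictability of~\cite{AS20}.

\section{Definitions and Main Results}
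Throughout, $d$ is sufficiently large and $c,C>0$ are absolute constants that may change from line to line. We make no attempt to optimize constants. The \textit{level} $\ell(x)$ of $x\in\{\pm1\}^d$ is its number of $-1$ coordinates, so that its Hamming weight in the sense of~\cite{CM23} is $d-\ell(x)$. We write $\cU_h$ for the uniform distribution on level $h$. At step $t$, the learner receives fresh inputs from a distribution $\cD^t$, labelled by one fixed target.

\begin{definition}[Curricula, \cite{CM23}]
Let $\cD^t=\Rad(p_t)^{\otimes d}$, for a sequence $p_t$ fixed in advance. This is an $r$-step curriculum ($r$-CL) if $p_t$ changes at most $r-1$ times. It is the continuous curriculum C-CL$(p_0,p_T,T)$ if $p_t=p_0+t(p_T-p_0)/T$.
\end{definition}

\begin{definition}[$R$-phase schedule]
An $R$-phase schedule over a family of distributions is a sequence $\cD^t$ of mixtures of members of the family that changes at most $R-1$ times. The mixtures and the times of change may depend on the target and on the past of the training.
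\end{definition}
\noindent The case $R=1$ is training on a fixed mixture, without curriculum.

\begin{definition}[Hamming ladder]
Let $1\le M\le d/3200$. The \emph{rung} of level $h$ is
\[
j(h)=\begin{cases}\lceil M(8h/d-1)\rceil & \text{if } d/8<h\le d/4,\\ M&\text{if } d/4<h\le 3d/4,\\ 0&\text{otherwise.}\end{cases}
\]
For an unknown permutation $\pi$ of $[d]$, let $S_j=\{\pi(1),\dots,\pi(100j)\}$. The Hamming ladder with $M$ rungs is $f_\pi(x)=\chi_{S_{j(\ell(x))}}(x)$.
\end{definition}
As in~\cite{CM23}, the goal is to predict under the uniform distribution. There, by Hoeffding's inequality, $f_\pi$ equals the parity $\chi_{S_M}$ except with probability $2e^{-d/8}$. We first state our results informally.

\begin{theorem}[Curriculum against mixtures, informal]
Let $M=\lfloor\sqrt d/\log d\rfloor$. SGD on a two-layer product network learns every Hamming ladder with C-CL$(9/10,1/2,d^3)$. On any fixed mixture of the distributions $\Rad(p)^{\otimes d}$, $1/2\le p\le 9/10$, it needs cost $\exp(\Omega(M))$. A similar statement, with $M=\lfloor d^{1/3}\rfloor$, holds for the first layer of a ReLU network on Gaussian inputs.
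\end{theorem}

\begin{theorem}[Continuous against discrete curricula, informal]
Let $M=\lfloor d/3200\rfloor$. Over all noisy gradient learners, the cost of learning Hamming ladders is $\poly(d)$ with a C-CL, $\exp(\Theta(d/r^2))$ up to polynomial factors with the best $r$-CL, and $\exp(\Omega(d))$ with the reversed C-CL.
\end{theorem}

\section{Learning Hamming Ladders with SGD}
We use the network
\[
\NN(x;\theta)=\frac1N\sum_{k=1}^N P(x;w_k),\qquad P(x;w)=\prod_{i=1}^d(1-w_i+w_ix_i),\qquad w\in[0,1]^d .
\]
Each unit is connected to every input, and $P(\cdot\,;\one_S)=\chi_S$. Since $|\NN|\le1$, the hinge loss is $1-f_\pi(x)\NN(x;\theta)$. Its expectation under the uniform distribution is the generalization error $\cL(\theta)$, and the zero predictor has error $1$. Absorbing the factor $1/N$ in the learning rate, projected SGD with batch size $B$ updates each unit by
\begin{equation}\label{eq:sgd}
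w^{t+1}=\clip_{[0,1]}(w^t+\gamma_t\xi^t),\qquad \xi^t=\frac1B\sum_{b=1}^B f_\pi(x^t_b)\,\nabla_wP(x^t_b;w^t).
\end{equation}
Note that $|\xi_i^t|\le2$. The positive result only requires the levels to rise slowly enough.

\begin{definition}[Gradual sequence]
Levels $h_0,\dots,h_{T-1}$ are $(s,K)$-gradual if there are rungs $0=j_0<\dots<j_n=M$ with $j_a-j_{a-1}\le s$, and a partition of the steps into consecutive intervals $I_1,J_1,\dots,I_n,J_n,I_\infty$, such that:
\begin{enumerate}[i)]
\item $j(h_t)\in\{j_{a-1},j_a\}$ on $I_a$, $j(h_t)=j_a$ on $J_a$, and $j(h_t)=M$ on $I_\infty$;
\item $d/16\le h_t\le d/4$ before $I_\infty$;
\item $|J_a|\ge K$ for all $a$. The other intervals may be empty.
\end{enumerate}
\end{definition}

\begin{theorem}[Gradual curricula succeed]\label{thm:pos}
Let $g=e^{-200s-1}/16$. Run~\eqref{eq:sgd} with $B=1$, constant learning rate $\gamma$ and initial weights in $[0,d^{-2}]$, on independent inputs $x^t\sim\cU_{h_t}$ whose levels are $(s,2/(g\gamma))$-gradual. With probability at least $1-2NdT^2\exp(-g/(4\gamma d^2))$,
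\[
|\NN(x;\theta^T)-\chi_{S_M}(x)|\le 4/d\quad\text{for all }x,\qquad\text{and hence }\ \cL(\theta^T)\le5/d .
\]
\end{theorem}

\begin{theorem}[Mixtures fail]\label{thm:neg}
Let $M\le\sqrt d$. Consider any $R$-phase schedule over the distributions $\Rad(p)^{\otimes d}$, $1/2\le p\le9/10$, and $\cU_h$, $d/16\le h\le3d/4$. Run~\eqref{eq:sgd} with any width and batch size, initial weights in $[0,1/128]$, and learning rates $\gamma_t\in[0,R/M]$ that may depend on the past. With probability at least
\[
1-CdNBT\,e^{-cM/R},
\]
the following holds for all $t\le T$: every unit has $w^t_i\le1/32$ for all $i\notin S_{\lfloor M/2\rfloor}$, and $\cL(\theta^t)\ge1-2^{-M}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $M=\lfloor\sqrt d/\log d\rfloor$ and $N\le\poly(d)$, with initial weights in $[0,d^{-2}]$. For every $\pi$, each of the following holds with probability $1-o(1)$.
\begin{enumerate}[i)]
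\item With $B=1$ and $\gamma=d^{-5/2}$, the curriculum C-CL$(9/10,1/2,d^3)$ gives $\cL\le5/d$. Any fixed mixture of its stages gives $\cL\ge1-o(1)$ for $e^{cM}$ steps.
\item Let $\cD$ be uniform with probability $1-1/d$, and otherwise be $\Rad(p)^{\otimes d}$ with $p$ uniform in $[1/2,9/10]$. Draw $d^4$ i.i.d.\ examples from $\cD$, and make one pass with $B=1$ and $\gamma=d^{-5/2}$. If the examples are sorted by increasing level, the expected loss under $\cD$ is $O(1/d)$. If they are in random order, it is at least $1-o(1)$.
\item For $1\le R\le M$, some $R$-phase schedule gives $\cL\le5/d$ with $\poly(d)e^{CM/R}$ samples. In the setting of Theorem~\ref{thm:neg}, any given $R$-phase schedule fails if $NBT\le d^{-2}e^{cM/R}$.
\end{enumerate}
\end{corollary}
The proofs are in Appendices~\ref{app:slice}--\ref{app:cor}.

\begin{remark}
Part ii) is the setting of a common sampling distribution that~\cite{CM23} asked about. The two runs have the same examples, network, initialization and learning rate, and they are tested on the distribution from which the examples were drawn. The sorting does not read the labels.
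\end{remark}

\section{ReLU Networks on Gaussian Inputs}
The phenomenon does not depend on product units. It is suggested in~\cite{CM23} that the variance of the coordinates can grade real-valued inputs, and we build a ladder on this quantity.

Let $M=\lfloor d^{1/3}\rfloor$ and $\rho=\sqrt{1-1/M}$. For unknown orthonormal vectors $e_1,\dots,e_M\in\bR^d$, set $u_0=u_1=e_1$ and $u_j=\rho u_{j-1}+M^{-1/2}e_j$ for $2\le j\le M$. For $0\le j\le M$, stage $j$ is the distribution $\cN(0,\sigma_j^2I_d)$ with $\sigma_j=1+j/M$. Let $\omega_0=1$ and $\omega_j=\omega:=\sqrt{360M}$ for $j\ge1$. The target is
\[
f(x)=-\cos(\omega_j\langle u_j,x\rangle/\sigma_j),\qquad\text{where $\sigma_j$ is the value closest to $\|x\|/\sqrt d$}.
\]
The goal is to find $u_M$, the relevant direction of the last stage. We train $\frac1N\sum_k\ReLU(\langle w_k,x\rangle)$ on the correlation loss $-f(x)\NN(x)$ by spherical online SGD. Each neuron starts uniformly on the unit sphere and follows
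\begin{equation}\label{eq:sph}
w^{t+1}=\frac{w^t+\gamma_t\xi^t}{\|w^t+\gamma_t\xi^t\|},\qquad \xi^t=f(x^t)\,\one(\langle w^t,x^t\rangle>0)\,\big(x^t-\langle w^t,x^t\rangle w^t\big).
\end{equation}

\begin{theorem}[ReLU networks]\label{thm:relu}\leavevmode
\begin{enumerate}[i)]
\item Present the stages $0,1,\dots,M$ in order, for $\lceil d^5\log d\rceil$ steps each, with $\gamma=d^{-4}$. Each neuron ends with $|\langle w,u_M\rangle|\ge1-1/d$, with probability $1-O(d^{-1/2})$.
\item Take any $R$-phase schedule over these stages, with learning rates $\gamma_t\in[0,d^{-2/3}]$ that may depend on the past. With probability at least $1-CdNTe^{-cM/R}$, all neurons have $|\langle w^t,u_M\rangle|\le4/5$ for all $t\le T$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:relu}.

\begin{remark}
In layer-wise training, these two outcomes decide what the output layer can do on the last stage. In case i), $f$ is within mean squared error $O(\omega^2/d)=o(1)$ of $-\cos(\omega\langle w,x\rangle/2)$, so only a one-dimensional fit remains. In case ii), the conditional mean of $\cos(\omega\langle u_M,x\rangle/2)$ given $\langle w,x\rangle$ is at most $e^{-9\omega^2/50}$ in absolute value. Hence no output weights and biases of polynomial size give a non-negligible correlation with $f$.
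\end{remark}

\section{Arbitrary Networks}
We now compare curricula with each other, in a model that contains the noisy GD algorithm of~\cite{CM23} on every architecture.

\begin{definition}[Noisy gradient learner]
The learner starts from a state $\theta^0$ independent of the target $f$. At step $t$ it computes $\theta^{t+1}$ from $\theta^t$ and
\[
\E_{x\sim\cD^t}[\,G_t(\theta^t,x,f(x))\,]+Z^t,
\]
where $G_t$ is any function with values in $[-A,A]^W$, and the $Z^t\sim\cN(0,\tau^2I_W)$ are independent. The state $\theta^T$ defines a predictor $\hat f$ with values in $[-1,1]$. The \emph{cost} is $Q=T\sqrt W A/\tau$. The \emph{advantage} is the expectation of $|\E_{x\sim\Rad(1/2)^{\otimes d}}[\hat f(x)f(x)]|$ over the training and over a uniformly random permutation of the coordinates of the target.
\end{definition}
For noisy GD on a fully connected network with permutation-invariant initialization, all permutations give the same value. The lower bounds below then hold for each single target.

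\begin{theorem}[Number and order of the steps]\label{thm:steps}
Consider Hamming ladders with $M=\lfloor d/3200\rfloor$, and let $2\le r\le\sqrt d$.
\begin{enumerate}[i)]
\item With any $r$-CL, every learner has advantage at most $2d(1+Q)e^{-cd/r^2}$.
\item With some $r$-CL ending at $p=1/2$, a learner with $T,W\le\poly(d)$ and $A/\tau=O(de^{d/r^2})$ has advantage $1-o(1)$. With C-CL$(9/10,1/2,d^4)$, the same holds with $A/\tau=O(d)$.
\item If $p_t$ is non-decreasing, possibly followed by training on the uniform distribution, then every learner has advantage at most $2d(1+Q)e^{-cd}$.
\end{enumerate}
\end{theorem}
Thus $\Theta(\sqrt{d/\log d})$ steps are necessary and sufficient for polynomial cost. In the lower bound of~\cite{CM23}, the mixture is chosen after the curriculum. Here one class defeats all short curricula, and is learned by a continuous one.

\begin{remark}\label{rem:necessary}
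The learner in ii) is a product unit whose loss at step $t$ ignores all levels but one. It also succeeds, at polynomial cost, on a fixed mixture that gives mass $\Omega(1/d)$ to each level in $[d/8,d/4]$. Theorem~\ref{thm:neg} therefore cannot extend to all noisy gradient learners.
\end{remark}

It is conjectured in~\cite{CM23} that a continuous curriculum learns every Hamming mixture with two pieces, and more generally with a bounded number of pieces. The general statement is false.

\begin{theorem}[Three pieces]\label{thm:three}
Let $1\le|S|=k\le d/4$. Let $f$ equal $\chi_\emptyset$ on levels at most $d/4$, $\chi_S$ on levels in $(d/4,3d/4]$, and $\chi_{[d]}$ on the remaining levels. For every sequence of biases $p_t$, every learner has advantage at most $2d(1+Q)e^{-k/20}$. In particular, the cost of learning is superpolynomial if $k/\log d\to\infty$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:any}.

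\section{Conclusion and Future Work}
For a given network and optimizer, a target-independent curriculum can be superpolynomially better than every mixture of its stages, and than every short sequence of mixtures. The number of stages and their direction can matter to the same extent for all networks.

Our lower bounds against mixtures use that the hidden units do not interact. With the square loss and trained output weights, a wide network might fit an early rung, remove its pull, and send other units onwards. It would be interesting to know how much width this takes. We have also not excluded helpful distributions outside the family that the curriculum uses. Finally, a ladder is built so that its stages prefer slightly different predictors. We do not know whether a comparable gap is possible when one small network fits all stages at once.

\appendix

\section{Correlations on a Level}\label{app:slice}
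For $\delta\in[0,1]^n$ put $y_i=1-2\delta_i$ and $\Phi_h(\delta)=e_h(y)/\binom nh$, where $e_h$ denotes, in this appendix, the elementary symmetric polynomial of degree $h$. For a unit $w$ and a set $S$, let $\delta^S_i=|w_i-\one_S(i)|$. Then
\begin{equation}\label{eq:corr}
\chi_S(x)P(x;w)=\prod_{i:\,x_i=-1}(1-2\delta_i^S),\qquad\text{so}\qquad \E_{\cU_h}[\chi_S(x)P(x;w)]=\Phi_h(\delta^S).
\end{equation}
A superscript $-i$ denotes deletion of coordinate $i$. We have $\partial_i\Phi_h(\delta)=-\frac{2h}{n}\Phi_{h-1}(\delta^{-i})$.

\begin{lemma}\label{lem:slice}
If $h\ge1$ and $3h+4\|\delta\|_1\le n$, then $0<\Phi_h(\delta)\le\Phi_{h-1}(\delta)$, and for all $i$,
\[
-2\le\partial_i\log\Phi_h(\delta)\le-h/n .
\]
In particular, $\Phi_h(\delta)\ge e^{-2\|\delta\|_1}$.
\end{lemma}
\begin{proof}
We show by induction on $h\ge0$, for all $n$, that $3h+4\|\delta\|_1\le n$ implies $e_h(y)>0$ and $e_h(y)\ge2e_{h-1}(y)\ge0$, where $e_{-1}=0$. This is clear for $h=0$. For $h\ge1$, the induction hypothesis applies to $y^{-i}$ and gives $t_i:=e_{h-2}(y^{-i})/e_{h-1}(y^{-i})\in[0,1/2]$. Thus $e_{h-1}(y)=(1+t_iy_i)e_{h-1}(y^{-i})>0$. Euler's identity $he_h(y)=\sum_iy_ie_{h-1}(y^{-i})$ becomes
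\[
\frac{he_h(y)}{e_{h-1}(y)}=\sum_i\frac{y_i}{1+t_iy_i}.
\]
Each term is at most $1$. It is at least $y_i/(1+y_i/2)$, which by concavity is at least $\frac23-\frac83\delta_i$. The sum therefore lies in $[2h,n]$, which completes the induction. It also shows that
\[
-\partial_i\log\Phi_h=\frac{2e_{h-1}(y^{-i})}{e_h(y)}=\frac{2}{1+t_iy_i}\cdot\frac{e_{h-1}(y)}{e_h(y)}\in\Big[\frac{4h}{3n},\,2\Big].
\]
Integrating along the segment from $0$ to $\delta$ gives the last claim. Finally, $\Phi_0,\dots,\Phi_h$ are positive, and Newton's inequalities $\Phi_{k-1}\Phi_{k+1}\le\Phi_k^2$ hold for all real $y$. Hence $\Phi_h/\Phi_{h-1}\le\Phi_1/\Phi_0\le1$.
\end{proof}

We use several times the standard estimate
\begin{equation}\label{eq:types}
\binom nh q^h(1-q)^{n-h}\ \ge\ \frac{e^{-n\,\mathrm{KL}(h/n\|q)}}{n+1}\ \ge\ \frac1{n+1}\exp\Big(-\frac{n(h/n-q)^2}{q(1-q)}\Big).
\end{equation}

\begin{lemma}\label{lem:middle}
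Let $1/5\le h/n\le4/5$. If $y$ has at least $k$ non-negative and at least $k$ non-positive entries, then $|\Phi_h(\delta)|\le(n+1)e^{-k/7}$.
\end{lemma}
\begin{proof}
Let $q=h/n$. The coefficient of $\zeta^h$ in $\prod_i(1-q+qy_i\zeta)$ is $\binom nhq^h(1-q)^{n-h}\Phi_h(\delta)$. For $|\zeta|=1$, every factor has modulus at most $1$. At least $k$ factors have $y_i\operatorname{Re}\zeta\le0$, and thus squared modulus at most $1-2q(1-q)\le e^{-2/7}$. Cauchy's estimate and~\eqref{eq:types} give the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
\subsection{First Step: Controlling the Noise}
Fix a unit, and let $\bar\xi^t$ be the conditional mean of $\xi^t$ given the past. Let $\Lambda=1/(\gamma d^2)$. By the Azuma--Hoeffding inequality, for any $i$ and $t_1<t_2$,
\begin{equation}\label{eq:azuma}
\Big|\sum_{t_1\le t<t_2}(\xi_i^t-\bar\xi_i^t)\Big|\le \frac g2(t_2-t_1)+\Lambda
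\end{equation}
except with probability $2\exp\big(-\frac{(g(t_2-t_1)/2+\Lambda)^2}{8(t_2-t_1)}\big)\le2e^{-g\Lambda/4}$. A union bound over units, coordinates and intervals gives the probability in the theorem. Assume~\eqref{eq:azuma} from now on.

Say that step $t$ \emph{pushes $i$ to $1$} if $\bar\xi^t_i\ge g$, and \emph{to $0$} if $\bar\xi_i^t\le-g$. If all steps in $[t_1,t_2)$ push $i$ to the same value $v\in\{0,1\}$, then
\begin{equation}\label{eq:lindley}
|w_i^{t_2}-v|\le\max\big\{|w_i^{t_1}-v|-\gamma g(t_2-t_1)/2,\ 0\big\}+d^{-2}.
\end{equation}
To see this, apply~\eqref{eq:azuma} from the last time in $[t_1,t_2]$ at which $w_i=v$, or from $t_1$ if there is no such time. After that time, clipping can only move $w_i$ towards $v$.

\subsection{Second Step: Climbing the Ladder}
We claim that at each time in $I_a\cup J_a$, every $i\notin S_{j_a}\setminus S_{j_{a-1}}$ has $|w_i-\one_{S_{j_a}}(i)|\le2d^{-2}$. Suppose that the claim holds at all earlier times. At each of these, the set $S$ defining the label satisfied $\|\delta^S\|_1\le\min\{100s,100M\}+2/d\le d/16$, and the level was in $[d/16,d/4]$. By~\eqref{eq:corr} and Lemma~\ref{lem:slice}, $\partial_i\Phi_h(\delta^S)\le-\frac1{16}e^{-2\|\delta^S\|_1}\le-g$. So each earlier step pushed every $i$ to $\one_S(i)$.

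A coordinate outside $S_{j_a}$ has thus been pushed to $0$ since time $0$. A coordinate in $S_{j_{a'}}\setminus S_{j_{a'-1}}$, with $a'<a$, has been pushed to $1$ since the start of $J_{a'}$, that is, for at least $2/(g\gamma)$ steps. In both cases~\eqref{eq:lindley} proves the claim.

The same argument shows that $\delta_i^{S_M}\le2d^{-2}$ for all $i$ once $J_n$ is completed. During $I_\infty$ the label is $\chi_{S_M}$ and all factors in~\eqref{eq:corr} are positive, so no sample increases any $\delta^{S_M}_i$. Hence $1\ge\chi_{S_M}(x)P(x;w^T)\ge1-2\|\delta^{S_M}\|_1\ge1-4/d$ for all $x$. Averaging over the units proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
\subsection{Proof Setup}
Let $L=M/R\le\sqrt d$. We may assume $L\ge4$, since otherwise the statement is empty. By Hoeffding's inequality, each $\cD^t$ has mass at most $2e^{-d/400}$ outside the levels $[d/16,3d/4]$. At the price of $2BTe^{-d/400}$ in probability, we condition each $\cD^t$ on these levels. It is then of the form $\sum_h\nu(h)\cU_h$. Let $\nu_j$ be the total mass of the levels $h\le d/4$ with $j(h)=j$.

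We first choose, for each phase, a rung that acts as a trap. We then estimate the drift and the noise inside the trap. Finally we construct a potential that bounds the probability of escape.

\begin{lemma}[Choice of the trap]\label{lem:trap}
Suppose that each of at most $R$ phases comes with weights $\nu_j\in[0,1]$, $j_0\le j\le M$. One can choose an index $m\in[j_0,j_0+M/2]$ at the start of each phase, never smaller than the previous one, such that
\begin{equation}\label{eq:trap}
\nu_j\le2^{j-m}\big(\nu_m+2^{-L/2}\big)\qquad\text{for all }j>m .
\end{equation}
\end{lemma}
\begin{proof}
Let $m'$ be the previous index, or $j_0$ in the first phase. Let $j^*$ maximize $2^{-j}\nu_j$ over $j\ge m'$, so that $\nu_j\le2^{j-j^*}\nu_{j^*}$ for these $j$. If $j^*\le m'+L/2$, take $m=j^*$. Otherwise take $m=m'$, and note that $\nu_j\le2^{j-m}2^{-L/2}$. The index grows by at most $L/2$ per phase, and $RL/2=M/2$.
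\end{proof}

\subsection{First Step: Drift and Noise in the Trap}
Apply Lemma~\ref{lem:trap} with $j_0=0$. Let $D=[d]\setminus S_M$ be the set of irrelevant coordinates, so that $|D|\ge31d/32$.

\begin{lemma}\label{lem:drift}
There is $\varepsilon=Cde^{-cL}$ with the following property. Suppose that $m\le M/2$ satisfies~\eqref{eq:trap}, and that $w_i\le1/32$ for all $i\notin S_m$. Then there are $G,v\ge0$ such that the stochastic gradient $\xi$ at $w$ satisfies, for all $i\notin S_m$,
\begin{enumerate}[i)]
\item $-65G-\varepsilon\le\E\xi_i\le-G+\varepsilon$;
\item $v\le\E\xi_i^2\le2v+130G+2\varepsilon$.
\end{enumerate}
Moreover, if $v>\varepsilon$, then $w_l\le1/L$ for at least half of the $l\in D$.
\end{lemma}
\begin{proof}
For every $j$ we have $\|\delta^{S_j}\|_1\le100M+d/32\le d/16$. So Lemma~\ref{lem:slice} applies to all levels $h\in[d/16,d/4]$. For these levels let $V_h=\Phi_h(\delta^{S_{j(h)}})>0$, and define
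\[
V_-=\sum_{h\le d/4:\ j(h)\le m}\nu(h)V_h,\qquad V_+=\sum_{h\le d/4:\ j(h)>m}\nu(h)V_h .
\]
Let $V^*\le1$ be the smallest $V_h$ on rung $m$. Consider a level $h\le d/4$ on a rung $j>m$. To pass from $\delta^{S_m}$ to $\delta^{S_j}$, one increases $100(j-m)$ coordinates by at least $15/16$ each. By Lemma~\ref{lem:slice},
\[
V_h\le\exp\big(-\tfrac1{16}\cdot\tfrac{15}{16}\cdot100(j-m)\big)\,\Phi_h(\delta^{S_m})\le200^{-(j-m)}\,V^*,
\]
where the last step uses that $\Phi_h$ decreases in $h$. Since $V_-\ge\nu_mV^*$, inequality~\eqref{eq:trap} gives
\[
V_+\le V^*(\nu_m+2^{-L/2})\sum_{k\ge1}100^{-k}\le(V_-+2^{-L/2})/64 .
\]
Fix $i\notin S_m$. By Lemma~\ref{lem:slice}, the levels in $V_-$ contribute between $-2V_-$ and $-V_-/16$ to $\E\xi_i$. The levels in $V_+$ contribute at most $2V_+$ in absolute value. The remaining levels lie in $(d/4,3d/4]$ and have label $\chi_{S_M}$. The vector $1-2\delta^{S_M}$ is negative on $S_M\setminus S_m$ and positive on $D$, and both sets have more than $M$ elements. By Lemma~\ref{lem:middle}, applied after deleting coordinate $i$, these levels contribute at most $2de^{-M/7}$ in absolute value. This proves i) with $G=V_-/32$.

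The second moment of coordinate $i$ of the gradient on a single sample is
\[
s_i=4\,\E\Big[\one(x_i=-1)\prod_{l\ne i:\,x_l=-1}(1-2w_l)^2\Big].
\]
For $i,i'\notin S_m$, exchanging $x_i$ and $x_{i'}$ preserves the distribution. It turns the integrand of $s_i$ into that of $s_{i'}$, up to the replacement of one factor in $[(15/16)^2,1]$ by another. Hence $s_i\le2s_{i'}$. Let $v=\min_{i\notin S_m}s_i/B$. Then ii) follows from i), because $\E\xi_i^2=s_i/B+(1-1/B)(\E\xi_i)^2$ and $(\E\xi_i)^2\le2|\E\xi_i|$.

Finally, suppose that more than half of the $l\in D$ have $w_l>1/L$. These have $(1-2w_l)^2\le1-2/L$, so the average of $(1-2w_l)^2$ over $l\ne i$ is at most $1-1/(2L)$. Maclaurin's inequality on each level gives $v\le s_i\le4(1-1/(2L))^{d/16-1}\le4e^{-L/40}\le\varepsilon$, where we used $L^2\le d$.
\end{proof}

\subsection{Second Step: The Potential}
The drift $G$ may be far smaller than the noise $v$. To handle this, we compare $w_i$ with a convex average of the irrelevant weights, which the noise pushes upwards. Let
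\[
\varphi(a)=\frac{\log(1+e^{La})}{L},\qquad X_i(w)=w_i-\frac1{130|D|}\sum_{l\in D}\varphi(w_l),\qquad\Psi_i(w)=e^{\lambda X_i(w)},\qquad\lambda=10^{-5}L .
\]
The function $\varphi$ is positive and convex, with $0\le\varphi'\le1$. It satisfies $\varphi''\ge L/25$ on $[-2/L,3/L]$, and $\varphi(a)\le a+1/L$ for $a\ge0$.

\begin{lemma}\label{lem:potential}
In the setting of Lemma~\ref{lem:drift}, let $w'$ be the result of one step with $\gamma\le1/L$. For all $i\notin S_m$, we have $\E\Psi_i(w')\le(1+\varepsilon)\Psi_i(w)+1$.
\end{lemma}
\begin{proof}
Let $\tilde w=w+\gamma\xi$. Outside $S_m$ we have $\tilde w_l\le1/32+2/L<1$, so $w_l'=\max\{\tilde w_l,0\}$. If $\tilde w_i\le0$, then $X_i(w')\le0$. Otherwise $X_i(w')\le X_i(\tilde w)$, because $\varphi$ is increasing. It is therefore enough to show that $Y=X_i(\tilde w)-X_i(w)$ satisfies $\E e^{\lambda Y}\le1+\varepsilon$.

By Taylor's formula,
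\[
\varphi(\tilde w_l)\ge\varphi(w_l)+\gamma\varphi'(w_l)\xi_l+\tfrac{L}{50}\gamma^2\xi_l^2\,\one(w_l\le1/L).
\]
By Lemma~\ref{lem:drift}, the average of $\E\xi_l^2\,\one(w_l\le1/L)$ over $D$ is at least $(v-\varepsilon)/2$, whether or not $v>\varepsilon$. Hence
\[
\E Y\le\gamma(-G+\varepsilon)+\frac{\gamma(65G+\varepsilon)}{130}-\frac{L\gamma^2(v-\varepsilon)}{13000}\le-\frac{\gamma G}2-\frac{L\gamma^2v}{13000}+2\gamma\varepsilon .
\]
Since $\varphi$ is $1$-Lipschitz, $|Y|\le3\gamma$, and Minkowski's inequality gives $\E Y^2\le2\gamma^2(2v+130G+2\varepsilon)$. As $|\lambda Y|\le1$,
\[
\E e^{\lambda Y}\le1+\lambda\E Y+\lambda^2\E Y^2\le1+\lambda\gamma G\Big(260\lambda\gamma-\frac12\Big)+\lambda\gamma^2v\Big(4\lambda-\frac L{13000}\Big)+(2\lambda\gamma+4\lambda^2\gamma^2)\varepsilon .
\]
The terms in $G$ and $v$ are non-positive, and $\lambda\gamma\le10^{-5}$. The lemma follows.
\end{proof}

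We may assume $T\varepsilon\le1$, as otherwise the theorem is empty. Fix a unit, and let $m_t$ be the index in force at step $t$. Let $t^*$ be the first time $t\ge1$ at which $w^t_i>1/32$ for some $i\notin S_{m_{t-1}}$. For each $i$, stop the process $\Psi_i(w^t)$ at $t^*$, or at the first $t$ with $i\in S_{m_t}$ if this comes earlier. Since $m_t$ is non-decreasing, Lemma~\ref{lem:potential} applies to every step before stopping. The stopped process thus has mean at most $e\,(e^{\lambda/128}+T)$ at time $T$.

If $t^*\le T$, let $i$ maximize $w_i^{t^*}$ outside $S_{m_{t^*-1}}$. Its process is stopped at $t^*$, and at that time $X_i\ge w_i-(w_i+1/L)/130\ge1/64$. By Markov's inequality and a union bound over $i$,
\[
\pr(t^*\le T)\le de\,(e^{\lambda/128}+T)\,e^{-\lambda/64}\le CdTe^{-cL}.
\]
A union bound over the units proves the first claim, as $m_t\le M/2$. Under the uniform distribution we then have $0\le\E[\chi_{S_M}(x)P(x;w)]\le\prod_{i\in S_M}w_i\le32^{-50M}$ for every unit. Hence $\cL\ge1-32^{-50M}-4e^{-d/8}\ge1-2^{-M}$. \qed

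\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
All negative statements follow from Theorem~\ref{thm:neg}. For ii), note that a pass in random order is a $1$-phase schedule, and that the loss under $\cD$ is at least $(1-1/d)\cL$. For the positive statements we condition on the levels. The inputs are then independent and uniform on their levels, so by Theorem~\ref{thm:pos} it suffices to check that the levels are gradual. Let $\Delta=d/(8M)\ge\sqrt d\log d/8$, and call $(d/8+(j-1)\Delta,\ d/8+j\Delta]$ the $j$-th band, for $1\le j\le M$. Its levels are on rung $j$.

i) By Hoeffding's inequality, with probability $1-o(1)$ all steps have $|h_t-(1-p_t)d|<\Delta/4$. Let $J_j$ consist of the steps at which $(1-p_t)d$ lies in the middle half of the $j$-th band, and let the intervals $I_j,I_\infty$ fill the gaps. Then $|J_j|\ge T/(7M)\ge d^{5/2}\log d/7$. With $s=1$ the number $g$ is a constant, so the levels are $(1,2/(g\gamma))$-gradual. The failure probability in Theorem~\ref{thm:pos} is $\poly(d)e^{-c\sqrt d}$.

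ii) Break ties by the original index, so that the order depends only on the levels. Each band has probability at least $1/(7dM)$ under $\cD$. With probability $1-o(1)$, each band contains at least $d^3/(8M)\ge2/(g\gamma)$ examples, and all levels lie in $[d/16,3d/4]$. The sorted levels are then gradual. The loss under $\cD$ is at most $\cL+2/d$.

iii) Let $s=\lceil M/R\rceil$ and $\gamma=g/d^3$. In phase $a$, use one level of band $\min\{as,M\}$ for $\lceil2/(g\gamma)\rceil$ steps, and stop after band $M$. This takes $\poly(d)e^{CM/R}$ samples, and fails with probability at most $\poly(d)e^{CM-d/4}$. \qed

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
\subsection{Proof Setup}
A sample of stage $j$ is $x=\sigma_j\eta$, with $\eta$ standard Gaussian. It is labelled according to another stage only if $|\|\eta\|/\sqrt d-1|\ge1/(4M)$, which has probability at most $2e^{-cd/M^2}\le2e^{-cM}$. At the price of $2Te^{-cM}$, we study the process in which each sample is labelled according to its own stage.

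Fix a neuron $w$. Let $\alpha_j=\langle w,u_j\rangle$ and $\eta_\perp=\eta-\langle w,\eta\rangle w$. Then $\xi=\beta\eta_\perp$ with $|\beta|\le2$. Gaussian integration by parts in $\eta_\perp$ gives, in stage $j$,
\begin{equation}\label{eq:gauss}
\E\xi=\sigma_jF_j(\alpha_j)(u_j-\alpha_jw),\qquad F_j(\alpha)=\frac{\omega_j^2}{\sqrt{2\pi}}\int_0^\alpha e^{-\omega_j^2(1-t^2)/2}\,dt .
\end{equation}
Indeed, the scalar factor is $\omega_j\E[\sin(\omega_j\langle u_j,\eta\rangle)\one(\langle w,\eta\rangle>0)]$. To evaluate it, use
\[
\E[\sin(\omega_j\langle u_j,\eta\rangle)\mid\langle w,\eta\rangle=t]=e^{-\omega_j^2(1-\alpha_j^2)/2}\sin(\omega_j\alpha_jt),\qquad\int_0^\infty\!\sin(at)e^{-t^2/2}dt=e^{-a^2/2}\!\int_0^ae^{t^2/2}dt .
\]
Each $F_j$ is odd and increasing. Write $F=F_j$ for $j\ge1$, so that $|F|\le\omega^2$. Bounding $t^2$ by $\alpha t$ in the integral gives
\begin{equation}\label{eq:logder}
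(\log F)'(\alpha)\ge\omega^2\alpha/2\qquad\text{for }\alpha>0.
\end{equation}

\subsection{The Curriculum}
Consider stage $j$, of length $K=\lceil d^5\log d\rceil$. One step changes $\alpha_j$ by $\gamma\langle\xi,u_j\rangle$, up to an error of at most $\gamma^2\|\xi\|^2/2$. We have $\E\langle\xi,u_j\rangle^2\le4$ and $\E\|\xi\|^2\le4d$. Let $\zeta=1/(2d)$. By the inequalities of Kolmogorov and Markov, the following holds except with probability $O(d^2K\gamma^2)=O(\log d/d)$. Over every interval of the stage, the change of $\alpha_j$ is within $\zeta$ of the sum of the drifts $\gamma\sigma_jF_j(\alpha_j)(1-\alpha_j^2)$.

Let $a_0=1/d$, and $a_j=1-4/M$ for $j\ge1$. Suppose that the stage starts with $\alpha_j\ge a_j$; the case $\alpha_j\le-a_j$ is symmetric. The drift has the sign of $\alpha_j$, so $\alpha_j\ge a_j-\zeta$ throughout the stage. On $[a_j-\zeta,1-\zeta]$ the drift is at least $c\gamma/d$. For $j=0$ this holds because $F_0(\alpha)\ge c\alpha$. For $j\ge1$, restricting the integral in~\eqref{eq:gauss} to $[\alpha-1/M,\alpha]$ gives $F(\alpha)\ge c$. As $\gamma K\ge d\log d$, the overlap reaches $1-\zeta$, and it stays at least $1-2\zeta=1-1/d$ afterwards.

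The neuron then lies within $\sqrt{2/d}$ of $\pm u_j$. Since $\|u_{j+1}-u_j\|\le\sqrt{2/M}$, the next stage starts with $|\alpha_{j+1}|\ge1-4/M$. Initially, $|\alpha_0|\ge1/d$ with probability $1-O(d^{-1/2})$. A union bound over the stages proves i).

\subsection{The Mixtures}
Let $L=M/R$, and let $\nu_j$ be $\sigma_j/2$ times the current probability of stage $j$. Choose $m$ by Lemma~\ref{lem:trap} with $j_0=1$. Let $\Pi$ be the projection on the span of $e_{m+1},\dots,e_M$, and put $z=\|\Pi w\|^2$ and $z_0=1/(576M)$. We have $\Pi u_j=0$ for $j\le m$, and
\begin{equation}\label{eq:chain}
u_{m+k}=\rho^ku_m+\Pi u_{m+k},\qquad\|\Pi u_{m+k}\|^2=1-\rho^{2k}\le k/M .
\end{equation}
As long as $z\le4z_0$, this gives $|\alpha_M|\le\rho^{M/2-1}+2\sqrt{z_0}\le4/5$. It remains to bound the probability that $z$ exceeds $4z_0$.

\paragraph{Drift.} Let $z_0\le z\le4z_0$. Since $F_j(\alpha_j)\alpha_j\ge0$ for all $j$, equations~\eqref{eq:gauss} and~\eqref{eq:chain} give
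\[
\tfrac12\E\langle\Pi w,\xi\rangle\le-\nu_m|F(\alpha_m)\alpha_m|\,z+\sum_{k\ge1}\nu_{m+k}|F(\alpha_{m+k})|\sqrt{zk/M},\qquad|\alpha_{m+k}|\le\rho^k|\alpha_m|+\frac{k}{12M}.
\]
If $|\alpha_m|\le1/2$, then $|\alpha_{m+k}|\le7/12$, and each term of the sum is at most $\omega^2e^{-\omega^2/4}$. If $|\alpha_m|>1/2$, then $1-\rho^k\ge k/(3M)$ gives $|\alpha_{m+k}|\le|\alpha_m|-k/(12M)$. By~\eqref{eq:logder}, $(\log F)'\ge\omega^2/5$ on $[5/12,1]$, so $|F(\alpha_{m+k})|\le e^{-6k}|F(\alpha_m)|$. Using~\eqref{eq:trap} and $\sum_kk(2e^{-6})^k\le1/100$, we get in this case
\[
\tfrac12\E\langle\Pi w,\xi\rangle\le|F(\alpha_m)|\sqrt z\Big(-\frac{\nu_m}{48\sqrt M}+\frac{\nu_m+2^{-L/2}}{100\sqrt M}\Big).
\]
In both cases, $\E\langle\Pi w,\xi\rangle\le Cde^{-cL}$.

\paragraph{Noise.} Call a sample \emph{good} if $\|\eta_\perp\|^2\ge d/2$ and $\|\Pi\eta_\perp\|^2\le4M$. This fails with probability at most $2e^{-cM}$. Let $Y=2\gamma\langle\Pi w,\xi\rangle$ and $a=\gamma^2\|\xi\|^2$. The value $z'$ after the step satisfies
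\[
z'-z=\frac{Y+\gamma^2\|\Pi\xi\|^2-za}{1+a}.
\]
Let $z_0\le z\le4z_0$, and let the sample be good. Then $|Y|\le\gamma|\beta|/3\le d^{-2/3}\le z_0/4$. Also $\gamma^2\|\Pi\xi\|^2\le8Ma/d\le z_0a/4$, and $a\ge dY^2$, where $dY^2\le1$. Therefore
\[
z'-z\le Y-\frac{z_0}2\cdot\frac a{1+a}\le Y-\lambda Y^2,\qquad\lambda:=z_0d/4 .
\]
We have $\lambda|Y|\le\lambda\gamma\le1/2$, and $e^{t-t^2}\le1+t$ for $t\ge-1/2$. Hence
\[
\E\big[e^{\lambda(z'-z)}\one(\text{good})\big]\le1+\lambda\E Y+\lambda\E[|Y|\one(\text{not good})]\le1+\varepsilon,\qquad\varepsilon=Cde^{-cL},
\]
by the drift bound, the Cauchy--Schwarz inequality and $\E Y^2\le16\gamma^2$. If instead $z<z_0$, a good sample gives $\sqrt{z'}\le\sqrt{z_0}+4\gamma\sqrt M\le\sqrt{2z_0}$.

\paragraph{Escape.} Let $\Psi=e^{\lambda(z-2z_0)}$. Set it to zero from the first sample that is not good, and stop it when $z>4z_0$. An increase of $m$ can only lower $z$. The bounds above thus give $\E[\Psi_{t+1}\mid\text{past}]\le(1+\varepsilon)\Psi_t+1$. Initially $z\le8M/d\le z_0$, except with probability $2e^{-cM}$. For $T\varepsilon\le1$ we then have $\E\Psi_T\le e(1+T)$. On the other hand, $z>4z_0$ forces $\Psi\ge e^{2\lambda z_0}\ge e^{cM}$ if all samples were good. Markov's inequality and a union bound over the steps and the neurons prove ii). \qed

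\section{Proofs of Theorems~\ref{thm:steps} and~\ref{thm:three}}\label{app:any}
\subsection{Proof Setup}
Consider targets $f(x)=\chi_{\pi([k_{\ell(x)}])}(x)$, where $\pi$ is uniformly random, $0\le k_h\le d/4$, and $k_h=0$ unless $d/8\le h\le3d/4$. A ladder has $k_h=100j(h)$.

\begin{lemma}\label{lem:hidden}
Let $d/8\le h\le3d/4$ and $|\psi|\le1$. Let $U$ be a uniformly random $k$-subset of a fixed set of at least $2k$ coordinates. Then $\E_U(\E_{\cU_h}[\psi\chi_U])^2\le(d+1)^2e^{-k/10}$.
\end{lemma}
\begin{proof}
Let $q=h/d$, $\mu=1-2q$ and $\tilde\psi=\psi\cdot\one(\ell=h)$. Let $x,x'\sim\Rad(1-q)^{\otimes d}$ be independent, and let $U'$ be an independent copy of $U$. By~\eqref{eq:types}, $|\E_{\cU_h}[\psi\chi_U]|\le(d+1)|\E_x[\tilde\psi\chi_U]|$. By the Cauchy--Schwarz inequality,
\[
\E_U(\E_x[\tilde\psi\chi_U])^2=\E_{x,x'}\big[\tilde\psi(x)\tilde\psi(x')\,\E_U\chi_U(x)\chi_U(x')\big]\le\big(\E_{U,U'}\mu^{2|U\triangle U'|}\big)^{1/2}.
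\]
At least half of the available coordinates lie outside $U$. By Maclaurin's inequality, $\E_{U'}\mu^{2|U'\setminus U|}\le(\frac{1+\mu^2}2)^k=(1-2q(1-q))^k\le e^{-k/5}$.
\end{proof}

\begin{lemma}\label{lem:frontier}
Let $k\ge1$ and $0\le m_0\le\dots\le m_{T-1}$ be integers, with $k_h\ge m_{T-1}+k$ for $d/4<h\le3d/4$. Suppose that $\pr_{x\sim\cD^t}(m_t<k_{\ell(x)}<m_t+k)\le\beta$ for all $t$. Then every learner has advantage at most $(1+Q)(\beta+(d+3)e^{-k/20})$.
\end{lemma}
\begin{proof}
Define a second run $\tilde\theta^t$ of the learner, in which at step $t$ the labels of inputs with $k_{\ell(x)}>m_t$ are replaced by fair signs. Given $\pi(1),\dots,\pi(m_t)$, the state $\tilde\theta^t$ is independent of the rest of $\pi$. At this state, each coordinate of the difference between the true and the modified expected gradient has the form
\[
A\cdot\E_{x\sim\cD^t}\big[\psi(x)f(x)\one(k_{\ell(x)}>m_t)\big],
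\]
where $|\psi|\le1$ and $\psi$ depends only on $\tilde\theta^t$. The levels with $m_t<k_h<m_t+k$ contribute at most $A\beta$. On a level with $k_h\ge m_t+k$, write $f=\chi_{\pi([m_t])}\chi_U$ and apply Lemma~\ref{lem:hidden} to $U$. By Minkowski's inequality, the coordinate has root mean square at most $A(\beta+(d+1)e^{-k/20})$.

The total variation distance between $\cN(a,\tau^2I)$ and $\cN(b,\tau^2I)$ is at most $\|a-b\|/\tau$. Telescoping over the steps, the distance between the laws of $\theta^T$ and $\tilde\theta^T$, averaged over $\pi$, is at most $Q(\beta+(d+1)e^{-k/20})$. Finally, apply Lemma~\ref{lem:hidden} in the same way to the predictor defined by $\tilde\theta^T$. Its advantage is at most $(d+1)e^{-k/20}+2e^{-d/8}\le(d+3)e^{-k/20}$.
\end{proof}

\subsection{Lower Bounds}
\paragraph{Theorem~\ref{thm:steps} i).} Let $\Delta=d/(24(r+1))$. Some interval $(a,a+3\Delta)\subseteq[d/8,d/4]$ contains none of the $r$ mean levels $(1-p_t)d$. The formula for $j(\cdot)$ makes sense for real arguments. Take $m_t=m:=100j(a+\Delta)$ for all $t$, and $k=100j(a+2\Delta)-m$. Then $k\ge100(\frac M{3(r+1)}-1)\ge cd/r$. A level with $m<k_h<m+k$ lies in $(a+\Delta,a+2\Delta)$, so Hoeffding's inequality allows $\beta=e^{-2\Delta^2/d}\le e^{-cd/r^2}$. Apply Lemma~\ref{lem:frontier}.

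\paragraph{Theorem~\ref{thm:steps} iii).} Let $k=100\lfloor M/4\rfloor$. Take $m_t=0$ before the first step with $p_t>13/16$, and $m_t=100M-k$ from that step on. In the first period, the mean level is at least $6d/32$, while $0<k_h<k$ requires $h<5d/32$. In the second period, the mean level is at most $6d/32$ or equals $d/2$, while $100M-k<k_h<100M$ requires $7d/32<h\le d/4$. So Lemma~\ref{lem:frontier} applies with $\beta=e^{-d/512}$.

\paragraph{Theorem~\ref{thm:three}.} The factor $\chi_{[d]}$ on the top levels does not depend on $S$, so it can be absorbed in $G_t$ and $\hat f$. Apply Lemma~\ref{lem:frontier} with $k_h=k\cdot\one(d/4<h\le3d/4)$, $m_t=0$ and $\beta=0$.

\subsection{Upper Bound}
We prove Theorem~\ref{thm:steps} ii). Choose a level $h_j\le d/4$ on each rung $j=1,\dots,M$. Let $\gamma=d^{-5/2}$ and $K=\lceil2/(g\gamma)\rceil$, where $g$ is the constant of Theorem~\ref{thm:pos} for $s=1$. Suppose that the curriculum contains successive blocks $J_1,\dots,J_M$ of $K$ steps, such that $\kappa_t:=\pr_{\cD^t}(\ell(x)=h_j)\ge\kappa$ for $t\in J_j$.

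Train one product unit from $w=0$, with $A=2$ and $\tau=\kappa$. During $J_j$, multiply the loss by $\one(\ell(x)=h_j)$ and use learning rate $\gamma/\kappa_t$. At all other times use learning rate zero. Before clipping, each active step is $\gamma$ times the sum of the mean of $\xi$ under $\cU_{h_j}$ and a Gaussian vector with variance at most $1$ per coordinate. So~\eqref{eq:azuma} holds with the same bound on its probability, and the rest of Appendix~\ref{app:pos} applies with $I_\infty$ empty. The advantage is $1-o(1)$.

For the $r$-CL, use the biases $1-q_a$ with $q_a=\frac18+\frac a{8(r-1)}$, $a=1,\dots,r-1$, followed by $1/2$. Place $J_j$ in the stage $a$ with $q_{a-1}<h_j/d\le q_a$, where $q_0=1/8$. By~\eqref{eq:types}, we can take $\kappa=e^{-d/r^2}/(d+1)$. For C-CL$(9/10,1/2,d^4)$, at least $d^3\ge K$ steps have $|(1-p_t)d-h_j|<1/2$, and on these~\eqref{eq:types} allows $\kappa=1/(e(d+1))$. \qed

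\end{document}
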